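# PLoVE: Optimal Client Assignment through Plank-Designed Loss Vector Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss-based algorithms for Clustered Federated Learning (CFL) place a new client by having it evaluate all $K$ cluster models. We ask how well a much shorter loss vector can do when the server designs the models to be evaluated. We propose PLoVE (Plank-designed Loss Vector Embeddings) and prove that it is minimax optimal for mixed linear regression. With $2\le N\le K/16$ losses and error probability $\delta$, order $N^{-1}K^{1+2/N}\log(1/\delta)$ data points at the client are necessary and sufficient. Two losses therefore cost about $K^2$ points, whereas a single loss costs about $K^4$. If each model may depend on the earlier losses, the optimal exponent of $K$ becomes $1/(1-(2/3)^N)$ for every fixed $N\ge2$. PLoVE rests on a geometric theorem: any $m\ge r$ unit vectors in $\mathbb R^r$ have a rank-$N$ orthogonal projection under which every squared length is at least $c(N/r)(r/m)^{2/N}$. This improves the random projection bound by a factor $r^{2/N}$, and it is sharp up to an absolute constant for all $2\le N<r\le m$.

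## 1 Introduction

Federated learning trains models on data that stays with the clients (McMahan et al., 2017). When the clients' distributions differ, one model may serve them poorly. In *Clustered Federated Learning* (CFL), the clients fall into $K$ hidden clusters, and the server keeps one model per cluster.

A simple way to find a client's cluster is to ask for its losses. IFCA (Ghosh et al., 2020) sends all $K$ models and picks the one with the lowest loss. CLoVE (Bhatia et al., 2025) treats the $K$ losses as an embedding of the client. Once training has stabilized, it gives each newcomer the cluster whose centroid is nearest to the newcomer's loss vector. In both methods, every new client downloads and evaluates $K$ models.

CLoVE's view suggests a question that IFCA's does not. If losses are only coordinates, the models that produce them need not fit any cluster, and there need not be $K$ of them. We call the evaluated models *probes*. **Which $N$ probes should the server send, and how much data does a client then need to be placed correctly?**

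Two obvious choices do poorly. Sending some of the trained models fails outright: when the cluster models are orthonormal, any two omitted clusters have identically distributed losses. Sending random combinations of them works, but by the birthday effect some two clusters nearly collide.

In this paper we answer the question in the linear setting that is used to analyze IFCA and CLoVE. Our algorithm, PLoVE, spends $N-2$ coordinates on a random projection and the last two on repairing its collisions. Table 1 summarizes the results.

| Losses $N$ | Random probes (lower bound) | Best probes, sent together | Best probes, sent one by one |
|---|---|---|---|
| 1 | 5 | 4 | 4 |
| 2 | 3 | 2 | 9/5 |
| 3 | 7/3 | 5/3 | 27/19 |
| fixed $N\ge2$ | $1+4/N$ | $1+2/N$ | $1/(1-(2/3)^N)$ |

*Table 1: The exponent $\alpha$ such that a client needs $K^{\alpha+o(1)}\log(1/\delta)$ data points in the worst case. Random probes are drawn from the span of the cluster models.*

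Our **contributions** are the following:

- **An optimal short embedding.** PLoVE runs in expected polynomial time. It matches a lower bound for all probes and all decision rules, up to an absolute constant.
- **A plank theorem for projections.** We determine how long the shortest of $m$ unit vectors can be kept by a rank-$N$ projection.
- **The exceptional cost of one loss.** A single loss requires exponent 4, although both general formulas would give 3.
- **The value of interaction.** We find the optimal exponent for every fixed number of sequential probes.
- **General losses.** With one extra probe, the upper bound extends to any smooth loss whose cluster gradients are separated.

## 2 Related Work

Assignment by lowest loss is used by Ghosh et al. (2020) and Mansour et al. (2020). Bhatia et al. (2025) introduced clustering of loss vectors and analyzed vectors of length $d$ (the dimension) or $K$. Kong et al. (2020) and Su et al. (2022) learn the cluster models from small local datasets, and Sinha and Chatterjee (2026) study recovery from poor assignments. We take the models as learned and study assignment from fewer than $K$ losses.

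Compressive classification identifies a class from a few linear measurements. Davenport et al. (2010) analyze random measurements, and Reboredo et al. (2016) count the measurements needed as the noise vanishes. Bian and Tao (2011) seek the projection that maximizes the smallest distance between classes by semidefinite relaxation. Our results give the worst-case value of that objective.

A random rank-$N$ projection keeps the squared lengths of $m$ unit vectors in $\mathbb R^r$ above order $(N/r)m^{-2/N}$. The factor $m^{-2/N}$ appears in low-dimensional embeddings (Matoušek, 1990) and in semidefinite rank reduction (So et al., 2008). Jain (2026) gives the sharp dimension for nearly isometric embeddings, a regime in which $N$ must grow with $m$.

Plank theorems provide a unit vector whose inner products with $m$ given unit vectors all have modulus at least $1/m$ over the reals (Bang, 1951), and at least $1/\sqrt m$ over the complex numbers (Ball, 2001). The existence part of our Theorem 4.2 for $N=2$ is Ball's theorem, and our repair step uses the product potential from the proof of Ortega-Moreno (2024). To our knowledge, the bound for $N\ge3$ is new.

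Our sequential scheme follows the idea of Indyk et al. (2011) for locating one large coordinate: each measurement shrinks the candidate set, which sharpens the next measurement. Price and Woodruff (2013) proved that the resulting doubly logarithmic number of measurements is needed for that problem. We obtain the exact exponent for each $N$, for arbitrary separated candidates.

## 3 Probe-driven Client Assignment

The clusters have models $\theta_1^*,\dots,\theta_K^*\in\mathbb R^d$. A client of cluster $k$ holds $n$ independent pairs $(x_i,y_i)$, where
$$x_i\sim\mathcal N(0,I_d),\qquad y_i=\langle\theta_k^*,x_i\rangle+\epsilon_i,$$
and $\epsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $x_i$. Its loss on a probe $\theta$ is
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n(\langle\theta,x_i\rangle-y_i)^2 .$$
The server knows the cluster models and $\sigma$. It must output $k$ after seeing $N$ losses. A *broadcast scheme* chooses all probes at once. A *sequential scheme* may choose each probe after seeing the earlier losses. Both may be randomized, and all losses are computed on the same data.

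For unit-norm cluster models, put $s=\sqrt{1+\sigma^2}$ and
$$Y(a)=\frac{s^2\|a\|^2+s^2-\mathcal L(sa)}{2s}.$$
Then $\mathbb E\,Y(a)=\langle a,\theta_k^*\rangle$, so one loss estimates one linear measurement of the client's model.

Let $D=\operatorname{diag}(N^{-1/2},1,\dots,1)$ have size $N$, and let $D'$ be its leading block of size $N-2$. Let $O$ be an $N\times N$ orthogonal matrix whose first column is $N^{-1/2}(1,\dots,1)^\top$.

**Algorithm 1: PLoVE**

**Input:** the cluster models, $\sigma$, and the number of probes $2\le N\le K$.

1. Server: work in a $K$-dimensional subspace containing the models. Let $V$ be the set of normalized differences $\theta_k^*-\theta_l^*$, $k<l$. Set $\tau=(K\sqrt N)^{-1/N}$.
2. Draw a standard Gaussian $(N-2)\times K$ matrix $G$. Call $v\in V$ *short* if $\|D'Gv\|<\tau\sqrt{N-2}/4$, and let $b$ count the short vectors. Redraw until $\|G\|\le4\sqrt K$ and $b\le3K/(N\tau^2)$. If $N=2$, let $G$ be empty and call every $v$ short.
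3. Draw a uniform unit vector $u\in\mathbb C^K$. While some short $v$ has $|\langle u,v\rangle|<1/(e\sqrt b)$, add $\omega v/\sqrt b$ to $u$, with $\omega$ uniform on the unit circle, and renormalize.
4. Form $A$ by stacking $G/(4\sqrt K)$, $\operatorname{Re}u^\top$ and $\operatorname{Im}u^\top$, and dividing by $\sqrt2$.
5. Send the probes $sa_1,\dots,sa_N$, where the $a_j$ are the rows of $OA$.
6. Client: return the $N$ losses.
7. Server: compute $Z=DO^\top(Y(a_1),\dots,Y(a_N))^\top$ and output the $k$ that minimizes $\|Z-DA\theta_k^*\|$.

The random rows (line 2) separate most pairs of clusters. The two rows from line 3 separate the remaining $b$ pairs by order $1/\sqrt b$, and $\tau$ balances the two effects. All losses share the noisy term $\frac1n\sum_iy_i^2$. The rotation $O$ collects this noise in one coordinate, and $D$ scales it down (line 7). Lines 1–4 are run once and serve all clients.

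## 4 Theoretical analysis of PLoVE's performance

We state the results here and prove them in Appendix A.

**Assumptions:** 1) The cluster models have unit norm and pairwise distances at least $\Delta\in(0,1]$. 2) The dimension satisfies $d\ge2K$. 3) The error tolerance satisfies $\delta\le K^{-2}$, which is the relevant range when $K^2$ or more clients must all be placed correctly.

Let $n_{\rm br}(K,N)$ be the least $n$ such that every such collection of models admits a broadcast scheme with error probability at most $\delta$ on each cluster. Define $n_{\rm seq}(K,N)$ likewise for sequential schemes. The letters $c,C$ denote positive constants, absolute unless stated otherwise, and $\asymp$ means equality up to absolute constants.

**Theorem 4.1.** *For $2\le N\le K/16$,*
$$n_{\rm br}(K,N)\asymp\frac{1+\sigma^2}{\Delta^2}\cdot\frac{K^{1+2/N}}{N}\,\log\frac1\delta .$$
*PLoVE attains the upper bound for all $2\le N\le K$, in expected polynomial time.*

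The upper bound rests on the following geometric result.

**Theorem 4.2.** *For all integers $2\le N<r\le m$,*
$$\min_{v_1,\dots,v_m}\ \max_P\ \min_i\|Pv_i\|^2\asymp\frac Nr\Big(\frac rm\Big)^{2/N},$$
*where the $v_i$ are unit vectors in $\mathbb R^r$ and $P$ ranges over orthogonal projections of rank $N$.*

In particular, any $K$ points have an orthogonal projection to $N$ dimensions, $2\le N<K$, that shrinks no distance by more than a factor $C\sqrt{K/N}\,K^{1/N}$.

The restriction to $N\ge2$ is necessary. A single probe cannot use complex phases, and it faces harder instances, in which the clusters are crowded into $O(\log K)$ dimensions.

**Theorem 4.3.** *For all sufficiently large $K$,*
$$\frac{cK^4}{\log^3K}\le\frac{\Delta^2\,n_{\rm br}(K,1)}{(1+\sigma^2)\log(1/\delta)}\le CK^4 .$$

Our last theorem treats sequential probes. Put $\alpha_N=1/(1-(2/3)^N)$.

**Theorem 4.4.** *Fix $N\ge2$, $\Delta$, $\sigma$ and $\varepsilon>0$. There are $c>0$ and $K_0$, depending only on these parameters, such that for $K\ge K_0$,*
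$$cK^{\alpha_N}\log\frac1\delta\le n_{\rm seq}(K,N)\le K^{\alpha_N+\varepsilon}\log\frac1\delta .$$

A measurement of accuracy $g$ reduces $K$ candidates to about $gK^{3/2}$, and iterating this map gives $\alpha_N$. The difficulty is the last probe, since Theorem 4.3 shows that it cannot achieve this reduction on an arbitrary candidate set. Lemma A.7 designs the previous probe so that none of its outcomes leaves a hard set.

The broadcast upper bound is not confined to linear models.

**Corollary 4.5.** *Let $f(\theta;z)$ be any loss with $\beta$-Lipschitz gradient in $\theta$. Suppose that at some model $\theta_0$, the $K$ population gradients are known and pairwise at least $\Delta$ apart. Suppose also that the centered per-sample gradient at $\theta_0$ is $\nu$-sub-Gaussian in every unit direction. For $2\le N\le K$, there are $N+1$ probes whose losses identify the cluster with probability at least $1-\delta$ whenever*
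$$n\ge C\,\frac{\nu^2}{\Delta^2}\cdot\frac{K^{1+2/N}}N\log\frac K\delta .$$

## 5 Performance Comparison

The comparisons below are analytical, with $\Delta$ and $\sigma$ fixed.

**Subsets of the trained models.** Let $\theta_k^*=e_k$, the standard basis vectors. If at most $K-2$ of them are sent, two clusters are orthogonal to every probe. Their loss vectors have the same law, so no amount of data separates them.

**Random probes.** Take the same clusters, fix $N$, and let the probes span a uniformly random $N$-dimensional subspace of $\mathbb R^K$. This is the row space of a Gaussian $N\times K$ matrix $G$. The projection $P$ onto it satisfies $\|Px\|\le\|Gx\|/\sigma_{\min}(G)$.

With probability tending to one, $\sigma_{\min}(G)\ge\sqrt K/2$ and a constant fraction of the columns of $G$ lie in $[0,1]^N$. Cut this cube into about $c_NK^2$ equal subcubes, with $c_N$ small. By the birthday bound, two columns share a subcube with probability at least $3/4$. Hence, for large $K$ and at least half of all draws, Lemma A.2 applies with $h^2=O(K^{-1-4/N})$. Those probes require $\Omega(K^{1+4/N}\log(1/\delta))$ data points.

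**Number of models.** Suppose clients hold $K^{1+\gamma}\log(1/\delta)$ points, for a small fixed $\gamma>0$. As $K$ grows, the number of models needed stays bounded. It is $2/\gamma+O(1)$ for a broadcast and $\log_{3/2}(1+1/\gamma)+O(1)$ for a sequential scheme.

## 6 Conclusion

We determined how the length of a loss vector trades off against the data that a client needs. Two designed models can place a client among any number of clusters, and each further model lowers the exponent of the sample size by a known amount. The factor $\log^3K$ in Theorem 4.3 and the factor $K^\varepsilon$ in Theorem 4.4 remain open.

## Impact Statement

This work is theoretical. Shorter loss vectors reduce what a client downloads and reports, but they carry no formal privacy guarantee.

## A Theoretical analysis

### A.1 Background

We use standard Gaussian concentration and net bounds (Vershynin, 2018), and the fact that the unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$. We also use the Bretagnolle–Huber inequality (Tsybakov, 2009): the two error probabilities of any test between two laws sum to at least $\frac12e^{-\mathrm{KL}}$, where KL is their Kullback–Leibler divergence.

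The first two lemmas relate losses to projections.

**Lemma A.1.** *Let $a_1,\dots,a_N$ be the rows of a matrix $B$ with $\|B\|\le1$. Let $\lambda\in\mathbb R^N$ satisfy $\|\lambda\|\le1$ and $|\sum_j\lambda_j|\le1$. For a client of cluster $k$ and $0<t\le s$,*
$$\mathbb P\Big[\Big|\sum_j\lambda_j\big(Y(a_j)-\langle a_j,\theta_k^*\rangle\big)\Big|\ge t\Big]\le2e^{-cnt^2/s^2}.$$

*Proof.* Put $H=B^\top\operatorname{diag}(\lambda)B$, so that $\|H\|_F\le1$. Expanding the square shows that $\sum_j\lambda_jY(a_j)$ is the sample mean of
$$\langle B^\top\lambda,x\rangle y-\frac s2\big(x^\top Hx-\operatorname{tr}H\big)-\frac{\sum_j\lambda_j}{2s}(y^2-s^2).$$
Its expectation is $\sum_j\lambda_j\langle a_j,\theta_k^*\rangle$. Since $y\sim\mathcal N(0,s^2)$, the first and third terms have sub-exponential norm at most $Cs$. So does the second, by the Hanson–Wright inequality. Bernstein's inequality finishes the proof. ∎

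**Lemma A.2.** *Let $K\ge4$, and let $P$ be the projection onto the span of the probes of a broadcast scheme with error at most $\delta$. Suppose that for every realization of the probes there are $k\ne l$ with*
$$\|P\theta_k^*\|\le\tfrac12,\qquad\|P\theta_l^*\|\le\tfrac12,\qquad\|P(\theta_k^*-\theta_l^*)\|\le h.$$
*Then $n\ge s^2\log(1/\delta)/(8h^2)$.*

*Proof.* Fix the probes. The losses are functions of the pairs $(Px_i,y_i)$. In cluster $k$, the law of $y$ given $Px$ is Gaussian with mean $\langle P\theta_k^*,x\rangle$ and variance $w_k=s^2-\|P\theta_k^*\|^2$. For our pair, $w_k,w_l\ge3s^2/4$ and $|w_k-w_l|\le h$. Using $t-1-\log t\le(t-1)^2/t$, the divergence per sample is at most
$$\frac{h^2}{2w_l}+\frac{(w_k-w_l)^2}{2w_kw_l}\le\frac{2h^2}{s^2}.$$
The error probabilities of the $K$ clusters therefore sum to at least $\frac12e^{-2nh^2/s^2}$. Averaging over the probes gives $e^{-2nh^2/s^2}\le2K\delta\le\delta^{1/4}$. ∎

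The third lemma is Bang's sign argument, written for a general inner product.

**Lemma A.3.** *Let $R$ be positive definite, and let $V$ be a finite family of nonzero vectors. There are signs $\chi_v$ such that $x=\sum_v\chi_vv/(v^\top Rv)$ satisfies $|\langle Rx,v\rangle|\ge1$ for all $v\in V$.*

*Proof.* Choose the signs to maximize $x^\top Rx$. Flipping $\chi_v$ changes this quantity by $4(1-\chi_vv^\top Rx)/(v^\top Rv)$, which must be nonpositive. ∎

### A.2 Results on projections

We start with an algorithmic form of Ball's theorem, which loses a factor $e$.

**Lemma A.4.** *Given $b\ge1$ unit vectors $v_i\in\mathbb R^r$, $r\ge2$, the procedure of line 3, run in $\mathbb C^r$, finds a unit vector $u$ with $|\langle u,v_i\rangle|\ge1/(e\sqrt b)$ for all $i$. The expected number of steps is at most $b(1+\log r)$.*

*Proof.* The potential $F(u)=\sum_i\log|\langle u,v_i\rangle|-b\log\|u\|$ is scale invariant and nonpositive. Suppose $\|u\|=1$ and $v_1$ violates the bound, and let $u'=u+\omega v_1/\sqrt b$.

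Jensen's formula gives $\mathbb E\log|z+\omega z'|=\log\max(|z|,|z'|)$. So no term of the sum decreases in expectation, and the first term increases by at least 1. By concavity of the logarithm,
$$b\,\mathbb E\log\|u'\|\le\tfrac b2\log(1+1/b)\le\tfrac12 .$$
Each step thus raises $F$ by at least $1/2$ in conditional expectation. Since $F\le0$, the expected number of steps from a start $u_0$ is at most $-2\,\mathbb EF(u_0)$. For uniform $u_0$, each $|\langle u_0,v_i\rangle|^2$ is $\mathrm{Beta}(1,r-1)$, so this bound equals $b\sum_{j<r}1/j$. ∎

**Lemma A.5.** *Let $2\le N\le r\le m$. For any family of at most $m$ unit vectors $v_i\in\mathbb R^r$, one can find in expected polynomial time an $N\times r$ matrix $A$ with $\|A\|\le1$ and*
$$\|DAv_i\|^2\ge c\,\frac Nr\Big(\frac rm\Big)^{2/N}\quad\text{for all }i.$$

*Proof.* Run lines 2–4 with $r$ in place of $K$ and $\tau=(r/(m\sqrt N))^{1/N}$. The matrix $G/(4\sqrt r)$ has norm at most 1, and so does the matrix with rows $\operatorname{Re}u^\top,\operatorname{Im}u^\top$. Hence $\|A\|\le1$. If $N=2$, Lemma A.4 gives $\|DAv_i\|^2\ge1/(4e^2m)$, as required.

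Now let $q=N-2\ge1$. The density of $D'Gv_i$ is at most $\sqrt N(2\pi)^{-q/2}$. By the volume bound, $v_i$ is short with probability at most
$$\sqrt N(\sqrt e\,\tau/4)^q\le\sqrt N(\tau/2)^q .$$
Thus $\mathbb Eb\le2^{-q}r/\tau^2$. Since $2^{1-q}\le3/N$, Markov's inequality gives $b\le3r/(N\tau^2)$ with probability at least $1/2$. Also $\|G\|\le4\sqrt r$ with probability at least $1-e^{-2r}$. So line 2 takes a constant expected number of draws.

If $v_i$ is not short, the first $q$ rows give $\|DAv_i\|^2\ge\tau^2q/(512r)$. If it is short, the last two rows give
$$\|DAv_i\|^2\ge\frac{|\langle u,v_i\rangle|^2}{2}\ge\frac1{2e^2b}\ge\frac{N\tau^2}{6e^2r}.$$
Finally, $q\ge N/3$ and $\tau^2\ge\frac23(r/m)^{2/N}$. ∎

**Proof of Theorem 4.2.** For the lower bound on the minimax value, project onto an $N$-dimensional space containing the rows of $A$. Then $\|Pv_i\|\ge\|Av_i\|\ge\|DAv_i\|$.

For the upper bound, put $t=C_0(r/m)^{1/N}$, with $C_0$ a large constant. If $t>1/2$, use the coordinate vectors. One of them has $\|Pe_j\|^2\le N/r\le4t^2N/r$.

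If $t\le1/2$, put $p=N+1$ and take $\lfloor r/p\rfloor\ge r/(2p)$ disjoint blocks of $p$ coordinates. In each block, take the points of $(t/\sqrt p)\mathbb Z^p$ within distance $t$ of the unit sphere, and normalize them. The lattice cubes centered at these points lie in the shell with radii $1\pm2t$. Comparing volumes, each block contributes at most
$$(2\pi e)^{p/2}\,p\,2^{p+1}\,t^{-N}\le(C_0/t)^N=m/r$$
vectors. So there are at most $m$ in all.

Fix $P$. Some block has $\sum_j\|Pe_j\|^2\le2Np/r$, where the sum runs over its coordinates. Since $p>N$, this block contains a unit vector $z$ with $Pz=0$. Round the coordinates of $z$ to adjacent lattice values, independently and without bias, to get $z'$. Then $\|z'-z\|\le t$, so $z'$ is one of our points and $\|z'\|\ge1/2$. Moreover,
$$\mathbb E\|Pz'\|^2\le\frac{t^2}p\cdot\frac{2Np}r .$$
Some normalized point therefore has squared projection at most $8t^2N/r$. ∎

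### A.3 Results on broadcast probes

**Proof of Theorem 4.1.** *Upper bound.* Apply Lemma A.5 with $r=K$ and $m=K^2$. The centroids $DA\theta_k^*$ are pairwise at least $\rho$ apart, where $\rho^2=c\Delta^2NK^{-1-2/N}$ and $\rho\le2$.

If line 7 errs on cluster $k$, then $\langle w,Z-DA\theta_k^*\rangle\ge\rho/2$ for one of $K-1$ fixed unit vectors $w$. The left side is the sum in Lemma A.1 with $B=OA$ and $\lambda=ODw$. Here $\|\lambda\|\le1$ and $\sum_j\lambda_j=w_1$. The error probability is thus at most $2Ke^{-cn\rho^2/s^2}$. The claim follows because $\log(2K/\delta)\le2\log(1/\delta)$.

*Lower bound.* Put $q=\lfloor K/(4N)\rfloor\ge4$. Take $4N$ mutually orthogonal subspaces of dimension $q+1$. In each, choose an orthonormal basis $f,e_1,\dots,e_q$ and place the models
$$\sqrt{1-\Delta^2/2}\,f+(\Delta/\sqrt2)\,e_i,\qquad i=1,\dots,q.$$
Let the remaining models be further orthonormal vectors. The collection is $\Delta$-separated and uses $K+4N\le d$ dimensions.

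Let $P$ have rank at most $N$. In one of the subspaces, $\|Pf\|^2+\sum_i\|Pe_i\|^2\le1/4$. Every unit vector of that subspace has a projection of length at most $1/2$. Also, at least $q/2$ of the points $Pe_i$ lie in an $N$-dimensional ball of radius $(2q)^{-1/2}$. By comparing volumes, two of them are within $4(2q)^{-1/2}(q/2)^{-1/N}$ of each other.

Since $q\ge K/(8N)$ and $(16N)^{2/N}\le32$, Lemma A.2 applies with
$$h^2=\frac{4\Delta^2}q\Big(\frac2q\Big)^{2/N}\le1024\,\Delta^2NK^{-1-2/N}.\qquad∎$$

**Proof of Corollary 4.5.** Apply Lemma A.5 to the normalized differences of the population gradients. Their images under $A$ are at least $\rho$ apart, with $\rho$ as above. Send $\theta_0$ and the models $\theta_0+\eta a_j$, where the $a_j$ are the rows of $A$ and $\eta=\rho/(2\beta\sqrt N)$.

By smoothness, the vector of quotients $(\mathcal L(\theta_0+\eta a_j)-\mathcal L(\theta_0))/\eta$ is within $\rho/4$ of $A\nabla\mathcal L(\theta_0)$. The nearest-centroid rule can therefore err only if the projected gradient noise reaches $\rho/4$ in one of $K-1$ fixed directions. This has probability at most $2Ke^{-cn\rho^2/\nu^2}$. ∎

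**Proof of Theorem 4.3.** *Upper bound.* Apply Lemma A.3 with $R=I$ to the differences of the models. Then $\|x\|\le K^2/\Delta$. For $a=x/\|x\|$, the numbers $\langle a,\theta_k^*\rangle$ are at least $\Delta/K^2$ apart. Now use Lemma A.1 with one probe.

*Lower bound.* Put $q=\lfloor K/4\rfloor$, $r=\lceil24\log q\rceil$ and $g=C_1(\log q)^{3/2}/q^2$. Draw $z_1,\dots,z_q$ independently and uniformly from the unit sphere of $\mathbb R^r$. Since $\mathbb P[\langle z_i,z_j\rangle>1/2]\le e^{-r/8}$, all pairwise distances are at least 1 with probability $1-o(1)$.

Fix a unit vector $u$. Each value $\langle u,z_i\rangle$ has variance $1/r$, and its density is at least $c\sqrt r$ on $[-3/\sqrt r,3/\sqrt r]$. Except with probability $e^{-cq}$, at least $q/4$ of the first $\lfloor q/2\rfloor$ values lie in $[-2/\sqrt r,2/\sqrt r]$.

If no two of these are within $g$, the intervals of length $g$ centered at them are disjoint and have total probability at least $cqg\sqrt r$. The remaining values are independent of these intervals. Hence
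$$\mathbb P[\text{no two of the $q$ values are within }g]\le e^{-cq}+e^{-cq^2g\sqrt r}.$$
The sphere has a $g$-net of size at most $(3/g)^r\le e^{50\log^2q}$. For large $C_1$, a union bound over the net succeeds. We obtain 1-separated points such that every $u$ with $\|u\|\le1$ has a pair $i\ne j$ with $|\langle u,z_i-z_j\rangle|\le3g$.

Take four mutually orthogonal copies of the models $\sqrt{1-\Delta^2}\,f+\Delta z_i$, where $f$ is a unit vector orthogonal to the $z_i$. Add up to three further orthonormal models. For any $P$ of rank at most one, all models in one of the copies have projections of length at most $1/2$. Lemma A.2 applies with $h=3g\Delta$. ∎

### A.4 Results on sequential probes

The next lemma shows that a random direction spreads separated points evenly, even when they are linearly dependent.

**Lemma A.6.** *Fix $\varepsilon,\eta>0$, and let $K$ be large in terms of them. Take at most $K$ points $z_l$ in a unit ball, pairwise at least $\eta$ apart, with weights $w_l\in[0,1]$ and offsets $o_l\in\mathbb R$. Let $\xi$ be standard Gaussian, put $t_l=\langle\xi,z_l\rangle+o_l$, and let $\gamma>0$. With probability at least $1-K^{-3}$, every interval $I$ of length $\gamma$ satisfies*
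$$\sum_{l:\,t_l\in I}w_l\le K^\varepsilon\Big(1+\gamma\sum_lw_l\Big).$$

*Proof.* Fix an index $k$ and let $p=\lceil5/\varepsilon\rceil$. Let $\mathcal E_l$ be the event $|t_l-t_k|\le\gamma$, and put $X=\sum_lw_l\mathbf 1_{\mathcal E_l}$. For $i\le p$, expand $\mathbb EX^i$ and fix the first $i-1$ indices $l_1,\dots,l_{i-1}$. Let $E$ be the affine hull of $z_k,z_{l_1},\dots,z_{l_{i-1}}$.

At most $(1+4/\eta)^p$ points lie within $\eta/4$ of $E$, because their projections onto $E$ are $\eta/2$-separated and lie in a unit ball. For any other point $z_l$, condition on the component of $\xi$ parallel to $E$. This determines the earlier events, and leaves $t_l-t_k$ Gaussian with standard deviation at least $\eta/4$. So $\mathcal E_l$ has conditional probability at most $4\gamma/\eta$.

Summing over the last index gives
$$\mathbb EX^i\le C_{p,\eta}\Big(1+\gamma\sum_lw_l\Big)\mathbb EX^{i-1}.$$
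By Markov's inequality for $X^p$, the variable $X$ exceeds the stated bound with probability at most $C_{p,\eta}^pK^{-5}$. Take a union bound over $k$. An interval that contains $t_k$ has weight at most the corresponding $X$. ∎

Call a set of models *$(0,g)$-resolvable* if it has at most one element. Call it *$(N,g)$-resolvable* if there is a vector $u$ with $\|u\|\le1$ such that, for every interval $I$ of length $g$, the models with $\langle u,\theta_k^*\rangle\in I$ form an $(N-1,g)$-resolvable set. This property passes to subsets and to smaller $g$.

**Lemma A.7.** *Fix $\Delta,\varepsilon>0$. For large $K$, every $\Delta$-separated set of at most $K$ unit vectors is $(2,K^{-9/10-\varepsilon})$-resolvable.*

*Proof.* We apply Lemma A.6 with a small parameter $\varepsilon'$, and write $\lesssim$ for inequality up to a factor $K^{C\varepsilon'}$.

*The first probe.* Put $\Sigma=\sum_k\theta_k^*\theta_k^{*\top}$, and let $W$ be the span of its eigenvectors with eigenvalues above $K^{2/5}$. Then $\dim W\le K^{3/5}$. Let $z_k$ be the projection of $\theta_k^*$ onto $W^\perp$. Set
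$$u_1=K^{-1/2}\xi+K^{-3/10}\xi',$$
where $\xi$ and $\xi'$ are independent standard Gaussians in the span of the models and in $W$, respectively. With probability at least $1/2$, we have $\|u_1\|\le2$.

Call $k$ and $l$ *neighbors* if $\|z_k-z_l\|\le\Delta/8$, and let $B_k$ be the set of neighbors of $k$. Call $k$ *heavy* if $|B_k|\ge K^{9/10}$. A maximal family of heavy indices with disjoint sets $B_k$ has at most $K^{1/10}$ members. For every heavy $k$, the point $z_k$ is within $\Delta/4$ of $z_j$ for some member $j$. So the heavy indices split into at most $K^{1/10}$ parts, in each of which the points $z_k$ have diameter at most $\Delta/2$.

We can choose $u_1$ with $\|u_1\|\le2$ so that the following hold for every set $S$ of indices whose values $\langle u_1,\theta_l^*\rangle$ lie in an interval of length $K^{-9/10}$:

- **(a)** $|S|\lesssim K^{3/5}$.
- **(b)** $\sum_{l\in S}\langle z_k,z_l\rangle^2\le\Lambda:=2K^{\varepsilon'}$ for every $k$.
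- **(c)** $|B\cap S|\lesssim1+K^{-3/5}|B|$ whenever $B$ is one of the sets $B_k$ or one of the parts.

For (a) and (b), condition on $\xi'$ and apply Lemma A.6 to $\xi$, with $\gamma=K^{-2/5}$. The weights in (b) have total $z_k^\top\Sigma z_k\le K^{2/5}$. For (c), the projections onto $W$ of the models in $B$ are $\Delta/2$-separated. Condition on $\xi$ and apply the lemma to $\xi'$, with $\gamma=K^{-3/5}$. There are $O(K)$ applications, so all succeed with probability $1-o(1)$.

Fix such an $S$, and put $d_k=|B_k\cap S|$. By (c), $S$ contains $\lesssim K^{2/5}$ heavy indices, each with $d_k\lesssim K^{2/5}$. Every other index has $d_k\lesssim K^{3/10}$. Together with (a) and Cauchy–Schwarz, this gives
$$\sum_{k\in S}d_k^2\lesssim K^{6/5},\qquad\sum_{k\in S}d_k\lesssim K^{9/10}.\tag{1}$$

*The second probe.* View $T=\sum_{l\in S}z_lz_l^\top$ as an operator on $W^\perp$. Let $Q$ project onto the span of its eigenvectors with eigenvalues at most $\Lambda'=(32/\Delta)^2\Lambda$. By (b),
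$$\|z_k-Qz_k\|^2\le z_k^\top Tz_k/\Lambda'\le(\Delta/32)^2 .$$
Hence $\|Q(\theta_k^*-\theta_l^*)\|\ge\Delta/16$ whenever $k$ and $l$ are not neighbors.

Put $\mu=K^{-3/10}$ and $R=Q+\mu I$. For $v=\theta_k^*-\theta_l^*$, the number $1/(v^\top Rv)$ is always at most $1/(\mu\Delta^2)$. It is at most $256/\Delta^2$ when $k$ and $l$ are not neighbors. Apply Lemma A.3 to all differences within $S$. This gives
$$x=\sum_{k\in S}\kappa_k\theta_k^*,\qquad|\kappa_k|\lesssim|S|+d_k/\mu,$$
such that the numbers $\langle Rx,\theta_k^*\rangle$, $k\in S$, are at least 1 apart. Since $QTQ\preceq\Lambda'I$, we obtain from (a) and (1) that
$$\|Rx\|\le\sqrt{\Lambda'}\,\|\kappa\|_2+\mu\|\kappa\|_1\lesssim|S|^{3/2}+\frac{K^{3/5}}\mu+\mu|S|^2+K^{9/10}\lesssim K^{9/10}.$$
For small enough $\varepsilon'$, the directions $u_1/2$ and $Rx/\|Rx\|$ prove the claim. ∎

**Proof of the upper bound in Theorem 4.4.** We may assume $\varepsilon\le1/2$. We show by induction on $N\ge2$ that, for large $K$, any $\Delta$-separated set of at most $K$ models is $(N,g)$-resolvable with $g=K^{-\alpha_N/2-\varepsilon}$. Since $\alpha_2=9/5$, the base case is Lemma A.7.

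For $N\ge3$, take $u=\xi/(2\sqrt K)$, with $\xi$ standard Gaussian in the span of the models. By Lemma A.6, with positive probability $\|u\|\le1$ and every interval of length $g$ holds at most
$$K^{\varepsilon/2}(1+2gK^{3/2})\le K':=K^{(3-\alpha_N)/2}$$
models. We have $K'\le K$ and $\alpha_{N-1}(3-\alpha_N)/2=\alpha_N$, so $g\le(K')^{-\alpha_{N-1}/2-\varepsilon}$. This completes the induction.

The server now keeps a candidate set. It sends $su$, where $u$ is a fixed resolving vector for that set and step. It then retains the models with $|\langle u,\theta_k^*\rangle-Y(u)|\le g/2$. At most $K^{2N}$ vectors $u$ can ever be used. By Lemma A.1, all their estimates are accurate to $g/2$, except with probability $2K^{2N}e^{-cng^2/s^2}$. In that case only the true cluster survives. So $n=CNs^2g^{-2}\log(1/\delta)$ suffices, and we rescale $\varepsilon$. ∎

**Proof of the lower bound in Theorem 4.4.** Constants here may depend on $N$ and $\sigma$. Take $\theta_k^*=e_k$, and fix the server's random seed.

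*A stronger server.* Let $X$ be the client's feature matrix and $y$ its response vector. Orthonormalize the probes as they are chosen, obtaining $u_1,\dots,u_N$. If a probe lies in the span of the earlier directions, add an arbitrary new direction. Reveal $y$ at the start and $w_t=Xu_t$ at step $t$. This transcript determines the losses.

For $\|a\|\le1/2$, let $f_a$ be the density of $n$ independent centered Gaussian rows with covariance
$$\Gamma_a=\begin{pmatrix}s^2&a^\top\\a&I_N\end{pmatrix}.$$
Each $u_t$ is determined by the past. By successive Gaussian conditioning, the transcript of cluster $k$ has density $f_{a(k)}$ wherever $\|a(k)\|\le1/2$. Here $a(k)_t=\langle u_t,e_k\rangle$ is evaluated along the transcript.

*Clusters that stay together.* Choose a constant $B$ with $B^{(3/2)^N-1}\ge8N$, and set $g=8\sqrt B\,K^{-\alpha_N/2}$. For large $K$, we have $g\le K^{-1/2}$.

Start with $S_0=\{1,\dots,K\}$. Given $u_t$, at least half of the $k\in S_{t-1}$ have $|a(k)_t|\le\sqrt{2/|S_{t-1}|}$. Cut this range into at most $4/(g\sqrt{|S_{t-1}|})$ intervals of length at most $g$. Let $S_t\subseteq S_{t-1}$ consist of the indices in a most populated interval, and let $b_t$ be its midpoint. Then $|S_t|\ge(g/8)|S_{t-1}|^{3/2}$, or equivalently
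$$(g/8)^2|S_t|\ge\big((g/8)^2|S_{t-1}|\big)^{3/2}.$$
Iterating gives $|S_N|\ge B^{(3/2)^N-1}\ge8N$. It follows that $\|b\|\le1/2$, and that every $k\in S_N$ has $\|a(k)\|\le1/2$ and $\|a(k)-b\|_\infty\le g$.

*A reference law.* Let $L_b$ be the lower triangular Cholesky factor of $\Gamma_b$, with rows indexed from 0. Its row $t$ depends only on $b_1,\dots,b_t$. We can therefore generate a transcript from independent $\zeta_0,\dots,\zeta_N\sim\mathcal N(0,I_n)$ by setting
$$y=s\zeta_0,\qquad w_t=\sum_{j\le t}(L_b)_{tj}\zeta_j .$$
Its law $\mathbb Q$ has density $f_b$, with $b$ evaluated along the transcript.

Let $H$ be the matrix with entries $\langle\zeta_i,\zeta_j\rangle/n$. For $k\in S_N$, put $M=L_b^\top\Gamma_{a(k)}^{-1}L_b$. Both covariance matrices have their eigenvalues in $[1/2,s^2+1/2]$, so $\|M-I\|_F\le Cg$. Moreover,
$$\log\frac{f_{a(k)}}{f_b}=-\frac n2\big[\operatorname{tr}(M-I)-\log\det M\big]-\frac n2\operatorname{tr}\big[(M-I)(H-I)\big].$$
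For large $K$, the first bracket is at most $Cg^2$. With $\mathbb Q$-probability at least $1/2$, we have $\|H-I\|_F\le C/\sqrt n$. On that event, the log ratio is at least $-C(ng^2+1)$ for all $k\in S_N$ simultaneously.

Some index in $S_N$ always differs from the server's output $\hat k$. Therefore
$$\sum_k\mathbb P_k[\hat k\ne k]\ge\mathbb E_{\mathbb Q}\sum_{k\in S_N\setminus\{\hat k\}}\frac{f_{a(k)}}{f_b}\ge\tfrac12e^{-C(ng^2+1)}.$$
After averaging over the seed, the left side is at most $K\delta\le\sqrt\delta$. For large $K$, this gives $n\ge cg^{-2}\log(1/\delta)$, which is the stated bound. ∎

## B Discussion

### B.1 Communication and computation costs

A PLoVE client downloads $N$ models, returns $N$ numbers, and computes $Nn$ per-sample losses. For fixed $\Delta$ and $\sigma$, Theorem 4.1 shows that $Nn$ is at least of order $K\log(1/\delta)$, and that this order is reached once $N\ge\log K$. Beyond that point, further probes save data but not computation, within the range of the theorem.

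### B.2 Estimated models and scope

The server does not need the exact cluster models. Suppose PLoVE is run on estimates, and the resulting centroids are $\rho$ apart. If each estimate is within $\rho/4$ of its true model, then $\|DA\|\le1$ shows that the proof of Theorem 4.1 holds with $\rho/4$ in place of $\rho/2$.

Our lower bounds concern clients that report only losses. They do not apply to a client that uploads a full gradient or its data.
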